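# Tuned LS-SVR as a Bayesian RBF network: N − 1 hyperparameters are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesquita et al. identified Least Squares Support Vector Regression (LS-SVR) with fixed hyperparameters as a Bayesian radial basis function (RBF) network. We determine how far this extends to hyperparameters chosen from the data. For $N$ training inputs outside an algebraic hypersurface, the fitted values of a non-trivially tuned LS-SVR can be a posterior mean if and only if the model has at least $N-1$ hyperparameters. The lower bound holds for every tuning rule and every prior, and below the threshold every non-trivially tuned LS-SVR is inadmissible. If the network must also agree with LS-SVR at all test inputs, no number of hyperparameters suffices, unless the inputs form a regular simplex in the kernel metric.

## 1 Introduction

LS-SVR fits a kernel expansion and a bias by solving one linear system [2]. Estimators of this kind have had Bayesian interpretations since the work of Kimeldorf and Wahba [3, 4]. Mesquita, Freitas, Gomes and Mattos [1] gave one in terms of finite networks. They showed that LS-SVR is a limit of Gaussian posterior modes, and hence of posterior means, of an RBF network centred at the training inputs.

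These correspondences treat the regularizer and the kernel widths as constants. In practice both are computed from the outputs, by cross-validation or evidence maximization [5], which makes the estimator nonlinear. The authors of [1] suggest handling this step with further priors. We ask whether their correspondence can be improved to cover it. Is there any tuning rule, and any prior, for which the tuned LS-SVR is still a posterior mean?

Earlier work settles some special cases. Cohen [6] classified the admissible linear estimators. Brown [7] proved that every admissible estimator of a normal mean is a posterior mean. Posterior means are analytic, which excludes rules that jump between grid points but says nothing about smooth rules. In the spherical case some smooth rules are in fact Bayes [8], and a recent construction of admissible Bayesian neural networks is also spherical [9]. For other designs, Bayes estimators of ridge type have been built using matrix-valued penalties [10, 11]. Ju, Wahlberg and Hjalmarsson [12] give Bayes estimators with the same asymptotic excess risk as evidence-tuned ridge regression on asymptotically orthogonal designs. To our knowledge, no earlier result decides the exact question when the kernel itself is tuned.

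We answer it for the Gaussian kernel with any number of widths. Table 1 summarizes the results, with $p$ counting the widths and the regularizer. The kernel of [1] has $p=2$, so the obstruction starts at four samples.

| Hyperparameters | Posterior mean at the training inputs | Admissible | Posterior mean at all inputs |
|---|---|---|---|
| Fixed (known) | yes | yes | yes |
| Tuned, $p\le N-2$ | never | never | never |
| Tuned, $p\ge N-1$ | for some rules | for some rules | only on equilateral designs |

*Table 1. The correspondence for generic designs. The last two rows are proved here.*

The obstruction is not local, since evidence maximization solves the relevant differential equation wherever it is smooth. We therefore continue the equation to infinity in complex space, where it forces algebraic relations among the entries of the kernel matrix. The Ax–Schanuel theorem limits the number of such relations, and the two counts meet exactly at $p=N-1$.

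The next section fixes notation. We then prove the results, discuss their scope and work out two examples.

## 2 Preliminaries

### 2.1 Tuned LS-SVR in a nutshell

A *design* $X$ consists of $N\ge3$ distinct inputs $x_i\in\mathbb R^D$. Split the coordinates into $q$ nonempty groups and set
$$k_s(x,x')=\exp\Big\{-\sum_{l=1}^q s_l\|x^{(l)}-x'^{(l)}\|^2\Big\}.$$
The case $q=1$ is the kernel of [1], and $q=D$ is automatic relevance determination. The hyperparameters are $\theta=(\gamma,s)\in\Theta=(0,\infty)^p$, where $p=q+1$. With $\Omega_{ij}=k_s(x_i,x_j)$, the LS-SVR predictor is
$$f_{\theta,y}=b+\sum_i\alpha_ik_s(\cdot,x_i),\qquad \mathbf 1^\top\alpha=0,\qquad b\mathbf 1+(\Omega+\gamma^{-1}I)\alpha=y .$$

Put $n=N-1$, and let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$z=U^\top y,\qquad K(s)=U^\top\Omega U,\qquad G(\theta)=\gamma K(s),\qquad A(\theta)=(I+G(\theta))^{-1}.$$
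The three matrices are positive definite on $\Theta$. Solving the system gives $\alpha=\gamma UA(\theta)z$, so the vector of fitted values is
$$\hat y_\theta(y)=y-UA(\theta)z. \tag{1}$$

Let $M=\binom N2$, and let $\mathrm{Sym}$ be the $M$-dimensional space of complex symmetric $n\times n$ matrices. Since
$$(e_i-e_j)^\top UKU^\top(e_i-e_j)=2-2\Omega_{ij}, \tag{2}$$
the map $(\Omega_{ij})_{i<j}\mapsto K$ is an affine bijection from $\mathbb C^M$ to $\mathrm{Sym}$.

Let $\Delta$ be the $M\times q$ matrix with entries $\Delta_{ij,l}=\|x_i^{(l)}-x_j^{(l)}\|^2$. We call the design *equilateral* if all entries of $\Delta s$ are equal for some $s\in(0,\infty)^q$. By (2), this says that $K(s)$ is a multiple of $I$. It requires $N\le D+1$.

### 2.2 Bayesian RBF networks in a nutshell

As in [1], we observe $y\sim\mathcal N(\mathbf f,I)$, where $\mathbf f=(f(x_i))_i$. A *prior* is a nonzero, possibly improper, measure $\Pi$ on functions $f$ such that
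$$m(y)=\int e^{-(y-\mathbf f)^\top(y-\mathbf f)/2}\,\mathrm d\Pi<\infty\qquad\text{for all }y\in\mathbb R^N .$$
It may depend on $X$ but not on $y$. It may randomize the weights, centres, widths and number of hidden units in any way. The function $m$ is a Gaussian times an everywhere convergent Laplace transform, so it is entire on $\mathbb C^N$. The posterior mean of $\mathbf f$ is
$$\delta(y)=y+\nabla m(y)/m(y). \tag{3}$$

Our constructions need only the architecture of [1]. Fix $s$ and a probability law $\nu$ on $\mathbb R^n$. The *network generated by $\nu$* has units $k_s(\cdot,x_i)$, a flat prior on $b$, and weights $\alpha=UK(s)^{-1}v$ with $v\sim\nu$. Then $U^\top\mathbf f=v$, and
$$\delta(y)=y+U\nabla\log m_\nu(z),\qquad m_\nu(z)=\int e^{-\|z-v\|^2/2}\,\mathrm d\nu(v). \tag{4}$$
The choice $\nu=\mathcal N(0,G(\theta))$ gives $\delta=\hat y_\theta$. An expansion with $\mathbf 1^\top\alpha=0$ is determined by its values on $X$, so the posterior mean function is then $f_{\theta,y}$. This is the known correspondence for fixed $\theta$, in the form given by [4, 13].

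### 2.3 Tools

We use three standard facts about complex analytic sets [14].

- **(F1)** An irreducible analytic set stays irreducible when a proper analytic subset is removed. A holomorphic function that vanishes on a full-dimensional submanifold of an irreducible set vanishes on the whole set.
- **(F2)** On an irreducible set, the zero set of a holomorphic function that is not identically zero is empty or has pure codimension one.
- **(F3)** Suppose a holomorphic map from a set of pure dimension $k$ to $\mathbb C^k$ has a point that is isolated in its fibre. Then it maps neighbourhoods of that point onto neighbourhoods of its image.

A *constructible family* consists of the fibres of a set defined by a finite Boolean combination of complex polynomial equations. Quantifiers and conditions on dimension may also be used in its definition.

**Uniform Ax–Schanuel theorem.** *For each constructible family of subsets of $\mathbb C^M\times\mathbb C^M$ there is a finite set $\mathcal R\subset\mathbb Z^M$ with the following property. Let $\varphi$ be a holomorphic map from a ball to $\mathbb C^M$ whose Jacobian has generic rank $a$, and let $e^\varphi$ be its entrywise exponential. Suppose that $(\varphi,e^\varphi)$ takes values in a member of the family of dimension at most $M+a-j$, where $j\ge1$. Then $\mu^\top\varphi$ is constant for $j$ linearly independent vectors $\mu\in\mathcal R$.*

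With $\mathbb Z^M$ in place of $\mathcal R$, this is Ax's theorem [15, Theorem 3]. Finiteness follows by first-order compactness, as in Kirby [16, §4.1].

## 3 Main result

**Definition.** A *tuned LS-SVR* is an estimator $y\mapsto\hat y_{\theta(y)}(y)$ with $\theta(\cdot)$ measurable. It is *trivially tuned* if it equals a single $\hat y_{\theta_0}$ almost everywhere. A prior *matches LS-SVR at $y$* if $\delta(y)=\hat y_\theta(y)$ for some $\theta\in\Theta$.

By (1) and (3), matching is a differential equation for $m$. The first lemma describes its entire solutions for any holomorphic family of symmetric matrices. Transposes never involve complex conjugation.

**Lemma 1.** *Let $1\le r<n$, let $O\subset\mathbb C^n$ and $T\subset\mathbb C^r$ be nonempty open sets, and let $t:O\to T$ be a holomorphic submersion. Let $A:T\to\mathrm{Sym}$ be holomorphic. Suppose that $m$ is entire on $\mathbb C^n$, that $m(0)\neq0$, and that*
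$$\nabla m(z)=-m(z)A(t(z))z\qquad\text{on }O.$$
*Then at least one of the following holds.*

*(i) $m(z)=m(0)e^{-z^\top Bz/2}$ for some $B\in\mathrm{Sym}$.*

*(ii) There is a complex submanifold $\mathcal B\subset T\times(\mathbb C^n\setminus\{0\})$ of dimension at least $n$ with the following property. For each $(t_0,\xi)\in\mathcal B$ there is a connected submanifold $L\subset T$ through $t_0$, of some dimension $d\ge1$, on which $\xi^\top A(t)\xi$ is constant and $A(t)\xi$ stays in an affine subspace of dimension at most $d$.*

*Proof.* Shrink $O$ and $T$ so that $O$ is connected, $m=e^u$ on $O$, and $t$ is onto with connected fibres. Put $Q(t,z)=\frac12z^\top A(t)z$, and let a subscript $j$ denote $\partial/\partial t_j$. By hypothesis, the differential of $u(z)+Q(t(z),z)$ is $\sum_jQ_j\,\mathrm dt_j$. This function therefore equals $h(t(z))$ for some $h$ holomorphic on $T$, and $h_j(t(z))=Q_j(t(z),z)$. For $t=t(z)$ we have
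$$m(z)=e^{h(t)-Q(t,z)},\qquad \nabla m(z)=-m(z)A(t)z. \tag{5}$$

The analytic set
$$\{(t,\xi,\epsilon)\in T\times\mathbb C^n\times\mathbb C:\ Q_j(t,\xi)=\epsilon^2h_j(t),\ 1\le j\le r\}$$
contains the connected $(n+1)$-dimensional manifold $\mathcal Y_0=\{(t(z),\epsilon z,\epsilon):z\in O,\ \epsilon\ne0\}$. Let $\mathcal Y$ be an irreducible component containing $\mathcal Y_0$. Being closed, it contains the points $(t(z),0,0)$.

By (F2), $\mathcal Y\cap\{\epsilon=0\}$ has pure dimension $n'=\dim\mathcal Y-1\ge n$. Since $n'>r$, it is not contained in $\{\xi=0\}$. Choose a small open piece $\mathcal B$ of its regular part on which $\xi\ne0$ and the projection to $\xi$ has constant rank $\rho$.

*Case $\rho<n'$.* We use the computation behind the biduality theorem of projective geometry. We may assume that $\mathcal B$ projects submersively onto a $\rho$-dimensional manifold $\Xi$, with connected fibres $L\times\{\xi\}$ of dimension $d=n'-\rho$. On $\mathcal B$ all $Q_j$ vanish, so $\mathrm dQ=(A(t)\xi)^\top\mathrm d\xi$. Thus $Q$ is constant on the fibres and defines a function $\bar Q$ on $\Xi$. Moreover,
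$$v^\top A(t)\xi=\mathrm d\bar Q_\xi(v)\qquad\text{for all $t\in L$ and all $v$ tangent to $\Xi$ at $\xi$.}$$
These conditions confine $A(t)\xi$ to an affine subspace of dimension $n-\rho\le d$, which gives (ii).

*Case $\rho=n'$.* Then $n'=n$ and $\dim\mathcal Y=\dim\mathcal Y_0$. By (F1), the identities (5) hold with $z=\xi/\epsilon$ at every point of $\mathcal Y$ with $\epsilon\ne0$.

A point $(t_0,\xi_0,0)$ of $\mathcal B$ is isolated in its fibre under the projection of $\mathcal Y$ to $(\xi,\epsilon)$. By (F3), for all $\xi$ near $\xi_0$ and all complex $\tau$ of large modulus, (5) holds at $z=\tau\xi$ with some $t$ in a fixed compact subset of $T$.

Fix such a $\xi$ and put $g(\tau)=m(\tau\xi)$. For large $|\tau|$, (5) gives
$$g(\tau)\ne0,\qquad \frac{g'(\tau)}{g(\tau)}=O(|\tau|),\qquad g(\tau)\exp\Big\{-\frac{\tau g'(\tau)}{2g(\tau)}\Big\}=e^{h(t)}=O(1).$$
The first two relations imply $g(\tau)=P(\tau)e^{a\tau^2+b\tau}$ for a nonzero polynomial $P$. The third then says that
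$$P(\tau)\,e^{b\tau/2}\,e^{-\tau P'(\tau)/(2P(\tau))}$$
is bounded at infinity. Its last factor tends to $e^{-\deg P/2}$, so $Pe^{b\tau/2}$ is constant by Liouville's theorem. Hence $b=0$ and $P=m(0)$.

In the Taylor series of $\log(m/m(0))$ at the origin, every homogeneous part of degree other than two therefore vanishes on an open set of $\xi$. This gives (i). ∎

The next lemma uses the exponential form of the kernel. It shows that a set along which the widths vary can satisfy only a few algebraic conditions.

**Lemma 2.** *Let $p<n$, and let $\mathcal V$ be a constructible family of subsets of $\mathrm{Sym}$. There is a nonzero integer polynomial $\mathcal P$ in the input coordinates such that every design with $\mathcal P(X)\ne0$ is non-equilateral and has the following property. If $L\subset(\mathbb C\setminus\{0\})\times\mathbb C^q$ is a connected complex submanifold of dimension $d$, and*
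$$G(L)\subset V\in\mathcal V,\qquad \operatorname{codim}V>p-d,$$
*then $s$ is constant on $L$.*

*Proof.* For $V\in\mathcal V$ define
$$V'=\{K:\gamma K\in V\text{ for some }\gamma\ne0\},\qquad V''=\{K:\gamma K\in V\text{ for infinitely many }\gamma\}.$$
Then $\dim V'\le\dim V+1$. Also $\dim V''\le\dim V$, because $V''$ lies in the Zariski closure of $V$.

Identify $\mathrm{Sym}$ with $\mathbb C^M$ through (2). Apply the uniform Ax–Schanuel theorem to the family of all sets $\Lambda\times V'$ and $\Lambda\times V''$, where $\Lambda\subset\mathbb C^M$ is an affine subspace. Add the unit vectors and their differences to $\mathcal R$. Let $\mathcal P$ be the product of $\det(R\Delta)$ over all $q\times M$ matrices $R$ of rank $q$ with rows in $\mathcal R$.

Each factor is a nonzero polynomial. To see this, keep one coordinate in each group and set the others to zero. Let $c_l\in\mathbb R^N$ list the values of the coordinate kept in group $l$. Then $(R\Delta)_{kl}=F_k(c_l)$, where
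$$F_k(w)=\sum_{i<j}R_{k,ij}(w_i-w_j)^2 .$$
The coefficient of $w_iw_j$ in $F_k$ is $-2R_{k,ij}$. So the functions $F_k$ are linearly independent, and some choice of $c_1,\dots,c_q$ makes $R\Delta$ invertible.

Now let $\mathcal P(X)\ne0$. Since $q<M$, we can take $q$ independent differences of unit vectors as the rows of $R$. This shows that $\Delta$ is injective and that the design is not equilateral.

Suppose that $s$ is not constant on $L$. Shrink $L$ to a ball on which $s$ has constant rank $a\ge1$. Either $a=d$, in which case we use $K(s)\in V'$, or $a=d-1$. In the second case $\gamma$ varies along the fibres of $s$, so $K(s)\in V''$. In both cases $K(s)$ lies in a set of dimension at most
$$\dim V+1+a-d\le M+a-q-1 .$$

Let $S$ be the affine hull of $s(L)$, of dimension $c$ with $1\le c\le q$. Apply the theorem with $\varphi=-\Delta s$, $\Lambda=-\Delta S$ and $j=q+1-c$. It gives $q+1-c$ independent vectors $\mu\in\mathcal R$ such that $\mu^\top\Delta$ annihilates the direction space of $S$.

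That annihilator has dimension $q-c$, so these rows $\mu^\top\Delta$ are dependent. Completing the vectors $\mu$ with unit vectors gives a rank-$q$ matrix $R$ with $\det(R\Delta)=0$, a contradiction. ∎

Call a vector $\xi\ne0$ *isotropic* if $\xi^\top\xi=0$. We apply Lemma 2 to the family of the following subsets of $\mathrm{Sym}$. Here $1\le d<n$, $\xi\neq0$, $B\in\mathrm{Sym}$, and $\mathcal A\subset\mathbb C^n$ is an affine subspace of dimension at most $d$:
$$\begin{aligned}
V_1&=\{G:(I+G)w=\xi\text{ for some }w\in\mathcal A\},\\
V_2&=\{G:\det(I+G)\ne0,\ \operatorname{rank}((I+G)^{-1}-B)\le d\},\\
V_3&=\{G:\text{the isotropic eigenvectors of $G$ form a set of dimension}\ge n-d\}.
\end{aligned}$$

Each has codimension at least $n-d$:

- For $V_1$, the vector $w$ must be nonzero, and each such $w$ imposes $n$ independent linear conditions on $G$.
- For $V_2$, the symmetric matrices of corank at least $k$ have codimension $k(k+1)/2$.
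- For $V_3$ with $k=n-d\ge2$, some $G-\lambda I$ has corank at least $k$. The codimension is thus at least $k(k+1)/2-1\ge k$.
- For $V_3$ with $n-d=1$, the matrix $G$ has a repeated eigenvalue. Indeed, an isotropic eigenvector $\xi$ of a simple eigenvalue $\lambda$ would lie in $\xi^\perp=\operatorname{range}(G-\lambda I)$, which is impossible.

When $p<n$, we write $\mathcal P$ for the polynomial that Lemma 2 attaches to this family.

**Lemma 3.** *Assume one of the following.*

*(A) $p<n$, $\mathcal P(X)\neq0$ and $\Theta'=\Theta$.*

*(B) The design is not equilateral and $\Theta'=(0,\infty)\times\{s\}$ for one $s$.*

*Suppose that for every $y$ in a set of positive Lebesgue measure, $\delta(y)=\hat y_\theta(y)$ for some $\theta\in\Theta'$. Then $\delta=\hat y_{\theta_0}$ everywhere, for a single $\theta_0\in\Theta'$.*

*Proof.* By (1) and (3), $\mathbf 1^\top\nabla m$ vanishes on a set of positive measure, and hence identically. We may therefore regard $m$ as an entire function of $z$.

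The real analytic set
$$\{(z,\theta)\in\mathbb R^n\times\Theta':\nabla m(z)=-m(z)A(\theta)z\}$$
is a countable union of analytic manifolds, and its projection to $z$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. So the equation has a real analytic solution $\theta(z)$ on some open set. Shrink that set so that $\theta(z)$ has constant rank $r$.

If $r=0$, the conclusion follows by analytic continuation. Otherwise $1\le r<n$, and we derive a contradiction. Complexify $\theta(z)$ to a holomorphic submersion onto a small connected $r$-dimensional submanifold $T\subset\mathbb C^p$. Take $T$ so small that on it all hyperparameters have positive real part and $K$ and $I+G$ are invertible. We have the following principle:

> (∗) If $L\subset T$ is a connected submanifold of dimension $d\ge1$, and $G(L)$ lies in a set $V_1$, $V_2$ or $V_3$ with the same $d$, then $s$ is constant on $L$. In particular $d=1$.

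Under (A) this follows from Lemma 2, because $n-d>p-d$. Under (B) it is immediate. We now exclude both alternatives of Lemma 1.

*Alternative (i).* The matrix $B=-\nabla^2\log m(0)$ is real. For each $\theta\in T$, the kernel of $A(\theta)-B$ contains a level set of $\theta(z)$, which has dimension $n-r$. Thus $G(T)\subset V_2$ with $d=r$.

By (∗), $s$ is constant on $T$, and it is real because $T$ contains real points. So $A(\gamma,s)-B$ is singular for all $\gamma$ in a real interval. But its derivative in $\gamma$ is negative definite, so each of its ordered eigenvalues is strictly decreasing. It is therefore singular for at most $n$ positive values of $\gamma$, a contradiction.

*Alternative (ii).* Let $(\theta,\xi)\in\mathcal B$, with its manifold $L$. Then $G(L)\subset V_1$, so by (∗) only $\gamma$ varies on $L$. The rational curve
$$\gamma\mapsto(I+\gamma K(s))^{-1}\xi$$
therefore lies in an affine line. Letting $\gamma\to0$ and $\gamma\to\infty$ shows that the line contains $\xi$ and $0$. Hence $K(s)\xi=\lambda\xi$ for some $\lambda\ne0$. Since $\xi^\top\xi/(1+\gamma\lambda)$ is constant on $L$, the vector $\xi$ is isotropic. This holds at every point of $\mathcal B$.

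Now shrink $\mathcal B$ so that it projects submersively onto a connected submanifold $L'\subset T$, of dimension $d'$. The fibres have dimension at least $n-d'$ and consist of isotropic eigenvectors. If $d'\ge1$, then $G(L')\subset V_3$, and (∗) gives $d'=1$. Thus $d'\le1$, and some $K(s)$ has an eigenspace whose isotropic vectors form a set of dimension at least $n-1$.

This eigenspace is either $\mathbb C^n$ or a hyperplane on which $\xi^\top\xi$ vanishes identically. Under (A) no such hyperplane exists, since $n\ge3$ and totally isotropic subspaces have dimension at most $n/2$. Under (B) the eigenspace contains nonzero real vectors, so it is not such a hyperplane either.

Hence $K(s)$ is a multiple of $I$, and by (2) all $\Omega_{ij}$ with $i\ne j$ are equal. Taking moduli shows that the entries of $\Delta\operatorname{Re}s$ are equal. The design is then equilateral, a contradiction. ∎

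We next show that the condition $p<n$ cannot be relaxed.

**Lemma 4.** *Let $p\ge n$. For all designs outside the zero set of a nonzero polynomial, there is a law $\nu$ with Gaussian tails that generates a network whose posterior mean $\delta$ is a nonlinear tuned LS-SVR.*

*Proof.* We vary only $t=(\gamma,s_1,\dots,s_{n-1})$. First we find $\theta_0\in\Theta$ at which the homogeneous polynomial
$$J(z)=\det\big[(\partial_{t_1}A)z,\dots,(\partial_{t_n}A)z\big]$$
is not identically zero. Put $w=Az$. Since $\partial A=-A(\partial G)A$, the polynomial $J$ is a nonzero multiple of
$$\det\big[Kw,(\partial_{s_1}K)w,\dots,(\partial_{s_{n-1}}K)w\big].$$

This is entire in $s$, so we may test it at $s=(\tau,\dots,\tau,0,\dots,0)$, with $n-1$ entries equal to $\tau$. Let $E_l=(\Delta_{ij,l})_{i,j}$ be the $N\times N$ matrix of squared distances in group $l$, and let $F$ be the entrywise square of $\sum_{l<n}E_l$. Subtract $\tau$ times each later column from the first. The determinant becomes
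$$\pm\frac{\tau^2}{2}\det\big[U^\top FUw,\ U^\top E_1Uw,\dots,U^\top E_{n-1}Uw\big]+O(\tau^3). \tag{6}$$

The coefficient of $\tau^2$ is a polynomial in $(X,w)$. To see that it is nonzero, use one coordinate from each of the first $n-1$ groups, and place the inputs at $-e_1,0,e_1,\dots,e_{n-1}$. If $c_l\in\mathbb R^N$ lists their $l$-th coordinates, then $U^\top E_lU=-2U^\top c_lc_l^\top U$.

The vectors $\mathbf 1,c_1,\dots,c_{n-1}$ form a basis of the orthogonal complement of $a=(1,-2,1,0,\dots,0)^\top$. So for generic $w$ the last $n-1$ columns in (6) span $(U^\top a)^\perp$. For generic $w$ the first column lies outside this span, because $a^\top Fa=24$. Fixing one such $w$ gives the required polynomial in $X$, and off its zero set a suitable $\theta_0$ exists.

*The prior.* Write $G_0=G(\theta_0)$ and $A_0=A(\theta_0)$, and set
$$B=(I+G_0/2)^{-1}-A_0\succ0,\qquad \psi(z)=J(z)^4e^{-z^\top Bz/2}.$$
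Let $\nu_0$ and $\nu_1$ be the densities of $\mathcal N(0,G_0)$ and $\mathcal N(0,G_0/2)$. The function $\psi m_{\nu_0}$ is a polynomial multiple of the Gaussian $m_{\nu_1}$. It therefore equals $\mathcal Dm_{\nu_1}$ for a differential operator $\mathcal D$ with constant real coefficients.

The ratio $\mathcal D\nu_1/\nu_0$ is a polynomial times $e^{-v^\top G_0^{-1}v/2}$, so it is bounded. For small $\eta>0$ we thus obtain a probability density
$$\nu\propto\nu_0+\eta\,\mathcal D\nu_1,\qquad\text{with}\qquad m_\nu(z)\propto e^{-z^\top A_0z/2}(1+\eta\psi(z)).$$
The posterior mean (4) is nonlinear, because $\log(1+\eta\psi)$ is bounded and not constant.

*The tuning rule.* For each $z$ we must solve
$$A(\theta)z=A_0z-\frac{\eta\nabla\psi(z)}{1+\eta\psi(z)}. \tag{7}$$
If $J(z)=0$, take $\theta=\theta_0$. Otherwise put $\omega=z/\|z\|$ and let $u$ be the increment of $t$. After division by $\|z\|$, equation (7) reads $Hu+\mathcal E(u)=c$. Here $\det H=J(\omega)$, the term $\mathcal E$ is the Taylor remainder, and $\|c\|\le\eta\|\nabla\psi(z)\|/\|z\|$.

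There is a constant $C$, independent of $z$ and $\eta$, such that increments with $\|u\|\le1/C$ stay in $\Theta$ and
$$\|H^{-1}\|\le \frac{C}{|J(\omega)|},\quad \|\mathcal E(u)\|\le C\|u\|^2,\quad \|\mathcal E'(u)\|\le C\|u\|,\quad \|c\|\le C\eta J(\omega)^2 .$$
The last bound holds because $\|\nabla\psi(z)\|/\|z\|$ is at most a constant times $|J(\omega)|^3(\|z\|^{4n-2}+\|z\|^{4n})e^{-z^\top Bz/2}$.

Choose $\kappa>0$ with $C^2\kappa\le\frac12$ and $\kappa\max_{\|\omega\|=1}|J(\omega)|\le1/C$, and take $\eta\le\kappa^2$. Then $u\mapsto H^{-1}(c-\mathcal E(u))$ is a contraction of the ball $\|u\|\le\kappa|J(\omega)|$ into itself. Its fixed point solves (7), and it is measurable in $z$ as a limit of iterates. ∎

Together these lemmas give the threshold.

**Theorem 1.** *Fix $N\ge3$ and the grouping of the coordinates. The following holds for all designs outside the zero set of a nonzero polynomial.*

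*(a) Let $p\le N-2$. For every prior, either $\delta$ is an LS-SVR with fixed hyperparameters, or the set of $y$ at which the prior matches LS-SVR has measure zero.*

*(b) Let $p\ge N-1$. Some Bayesian RBF network centred at the training inputs matches LS-SVR at every $y$ and has a nonlinear posterior mean.*

*Proof.* Since $n=N-1$, part (a) is Lemma 3(A) and part (b) is Lemma 4. ∎

An estimator of $\mathbf f\in\mathbb R^N$ is *inadmissible* if another estimator has mean squared error no larger for every $\mathbf f$, and smaller for some $\mathbf f$.

**Corollary.** *For the designs of Theorem 1 with $p\le N-2$, a tuned LS-SVR is admissible if and only if it is trivially tuned. With $p\ge N-1$, some non-trivially tuned LS-SVR is admissible.*

*Proof.* By Brown's theorem [7, Theorem 3.1.1], every admissible estimator equals (3) almost everywhere, for some measure on $\mathbb R^N$ with $m$ finite everywhere. Theorem 1(a) then gives the "only if" statement.

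It remains to show that (4) is admissible when $\nu$ is $\mathcal N(0,G(\theta))$ or the law of Lemma 4. In both cases $\delta$ grows at most linearly, so its risk is finite. We use Blyth's method [17]. Give $\mathbf 1^\top\mathbf f/\sqrt N$ the prior $\mathcal N(0,\kappa^2)$, independently of $U^\top\mathbf f\sim\nu$. The Bayes risk of $\delta$ then exceeds the optimum by $1/(1+\kappa^2)$.

If $\delta'$ dominated $\delta$, their midpoint would improve on $\delta$ by at least $\frac14\mathbb E_{\mathbf f}\|\delta-\delta'\|^2>0$ at every $\mathbf f$. For $\kappa\ge1$, the $\mathcal N(0,\kappa^2)$ density is at least $1/\kappa$ times the standard one. The gain in Bayes risk would thus be at least $c/\kappa$ for a fixed $c>0$, which is impossible for large $\kappa$. ∎

The correspondence in [1] also covers predictions at new inputs. For that stronger form of agreement we can treat every design and every $p$. We consider priors on networks $f=b+\sum_ja_j\phi_j$ whose units are continuous, are bounded by one in absolute value and vanish at infinity. We assume that $|b|+\sum_j|a_j|$ has finite posterior expectation for every $y$.

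**Theorem 2.** *Let the design be non-equilateral. Suppose that for every $y$ in a set of positive measure, the posterior mean function of such a network equals $f_{\theta,y}$ on $\mathbb R^D$ for some $\theta\in\Theta$. Then it equals $f_{\theta_0,y}$ for a single $\theta_0$ and all $y$. This conclusion fails for every equilateral design.*

*Proof.* Define
$$g(x,y)=\int(f(x)-b)\,e^{-(y-\mathbf f)^\top(y-\mathbf f)/2}\,\mathrm d\Pi .$$
By dominated convergence, $g$ is entire in $y$, is continuous in $x$, and vanishes as $\|x\|\to\infty$. It is bounded in $x$, locally uniformly in $y$.

When the posterior mean function equals $f_{\theta,y}$, letting $\|x\|\to\infty$ identifies the two biases. Hence
$$g(x,y)=m(y)\sum_i\alpha_ik_s(x,x_i). \tag{8}$$
Since $\alpha\ne0$ whenever $z\ne0$, there is an $x_0$ with $g(x_0,\cdot)\not\equiv0$.

Fix a group $l$ and a unit coordinate vector $v$ in it. Put $g_y(\tau)=g(x_0+\tau v,y)$ and $\tau_i=v^\top(x_i-x_0)$. For $S\in\mathbb C$ define
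$$\mathcal L_S=\prod_{i=1}^N\big(\partial_\tau+2S(\tau-\tau_i)\big).$$
The factors commute, and the $i$-th one annihilates $e^{-S(\tau-\tau_i)^2}$. So (8) implies $\mathcal L_{s_l}g_y=0$.

For each test function $\chi$, the distributional pairing $P_\chi(S;y)=\langle\mathcal L_Sg_y,\chi\rangle$ is a polynomial in $S$ with coefficients entire in $y$. Its $S^N$ coefficient is $2^N\int g_y\chi\prod_i(\tau-\tau_i)\,\mathrm d\tau$, so some $P_\chi$ is nonzero. Let $P$ be the monic generator of the ideal that the $P_\chi$ generate, over the field of quotients of entire functions.

The polynomial $P$ is a finite combination of the $P_\chi$, and division by a monic polynomial introduces no poles beyond those of its coefficients. So there is a nonzero entire function off whose zero set the roots of $P(\cdot;y)$ are exactly the $S$ with $\mathcal L_Sg_y=0$. We enlarge this zero set to include that of $g(x_0,\cdot)$, so that $g_y\not\equiv0$ outside it.

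Every such root has $\operatorname{Re}S\ge0$. Otherwise $e^{S\tau^2}g_y(\tau)$ would be a nonzero integrable function annihilated by $\prod_i(\partial_\tau-2S\tau_i)$, which the Fourier transform rules out. The elementary symmetric functions of the numbers $1/(1+S)$ are therefore bounded and holomorphic in $y$ off the zero set. By Riemann's extension theorem and Liouville's theorem they are constant.

Thus, apart from a null set of $y$, each $s_l$ in (8) lies in a fixed finite set. A single $s$ therefore occurs on a set of $y$ of positive measure, and Lemma 3(B) gives $\delta=\hat y_{(\gamma_0,s)}$. For $z\neq0$ the quantity $z^\top A(\gamma,s)z$ is strictly decreasing in $\gamma$, so $\gamma=\gamma_0$ almost everywhere on that set. The equality of the predictors extends to all $y$ by analyticity.

Finally, suppose that $K(s)=\lambda I$. Let $\nu$ be an equal mixture of $\mathcal N(0,\gamma_1\lambda I)$ and $\mathcal N(0,\gamma_2\lambda I)$ with $\gamma_1\ne\gamma_2$. Then $-\nabla\log m_\nu(z)=a(z)z$, where $a(z)$ is a nonconstant convex combination of the two numbers $1/(1+\gamma_i\lambda)$. The network generated by $\nu$ predicts exactly as LS-SVR does with $\gamma(z)=(1/a(z)-1)/\lambda$. ∎

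## 4 Discussion and Limitations

Theorem 1(a) uses only the law of $\mathbf f$, so adding units, layers or levels of priors on the function cannot evade it. It also needs agreement only on a set of positive measure. The inadmissibility argument therefore covers rules that sometimes, but not almost always, return a boundary value such as $\gamma=0$. A fixed LS-SVR has unbounded risk, so below the threshold no tuned LS-SVR with bounded risk is admissible.

Two features of our formulation matter. First, the prior may not depend on $y$, although the prior mean in [1] does. Without this restriction every estimator would be a posterior mean. Section 2.2 shows that the restriction costs nothing for fixed hyperparameters.

Second, we study posterior means. They coincide with modes in the Gaussian model of [1], but the two separate once $\gamma$ has a prior. If $\gamma$ is integrated out, a posterior mode solves the LS-SVR system with a data-dependent regularizer, a phenomenon discussed by MacKay [18]. Below the threshold, the Corollary shows that this mode is inadmissible whenever it is nonlinear.

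The results have the following limitations.

- The noise variance is known, as in the model defined in [1]. Priors on it are not covered.
- We prove that a better estimator exists, but we do not bound the improvement. It may be small in large samples, as [12] suggests.
- The rule in Lemma 4 is a small perturbation of a fixed LS-SVR, and its purpose is to prove sharpness.
- The polynomial in Theorem 1(a) is not explicit. Its form does give sufficient conditions: algebraically independent input coordinates or, for $q=1$, squared distances that are linearly independent over $\mathbb Q$. Theorem 1 also holds almost surely for inputs drawn from a density.

## 5 Illustrative examples

### 5.1 A prior on the regularizer

Fix $s$, and let $\gamma$ take two values $\gamma_1\ne\gamma_2$ with posterior weights $w$ and $1-w$. Along an eigenvector of $K(s)$ with eigenvalue $\lambda$, the posterior mean acts as an LS-SVR with regularizer
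$$\gamma_{\rm eff}(\lambda)=\frac{w\gamma_1+(1-w)\gamma_2+\lambda\gamma_1\gamma_2}{1+\lambda\,(w\gamma_2+(1-w)\gamma_1)} .$$
The derivative in $\lambda$ has numerator $-w(1-w)(\gamma_1-\gamma_2)^2$, so distinct eigenvalues require distinct regularizers. Theorem 1(a) says that neither a different prior nor a retuning of the widths can repair this mismatch, short of returning to a fixed LS-SVR.

### 5.2 An exceptional design

Take the four vertices of the unit square and $q=1$, so that $p=N-2$. For $1\le c\le2$ define $\theta_c$ by
$$e^{-s}=\frac{c}{4c-2},\qquad \gamma=\frac{2(2c-1)^2}{3c-2}.$$
Then $1+\gamma(1-e^{-s})=2c$ and $1+\gamma(1-e^{-2s})=5c/2$. By (2), $A(\theta_c)=A(\theta_1)/c$.

Let $\nu$ be an equal mixture of $\mathcal N(0,G(\theta_1))$ and $\mathcal N(0,G(\theta_2))$, and let $w(y)$ be the posterior weight of the first component. Then $\delta(y)=\hat y_{\theta_c}(y)$ with $c=2/(1+w(y))$, which is a nonlinear tuned LS-SVR.

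Theorem 1(a) must therefore exclude some designs that are not equilateral. Theorem 2 still applies to the square, so this agreement cannot extend to all test inputs.

## 6 Conclusion

We have found how far the correspondence between LS-SVR and Bayesian RBF networks survives tuning. For generic inputs, agreement of the fitted values with a posterior mean requires $N-1$ hyperparameters, and that many suffice. The same threshold governs admissibility. Agreement of the whole predictor is possible only on equilateral designs. It remains open to quantify the risk lost by tuning and to treat an unknown noise variance.
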